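# Adversarial Logistic Regression with Large Step Sizes: Implicit Bias from Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem [1] describes gradient descent on $\ell_\infty$-adversarial logistic regression at any constant step size. On separable, non-degenerate data, the iterates grow at least logarithmically along the robust max-margin direction and stay bounded orthogonally to it. We give a short, self-contained proof of the full theorem. We write each update as a bounded multiple of a weighted average of the adversarial examples. One application of Jensen's inequality shows that this average points back toward the max-margin axis whenever the iterate is far from it. The estimate does not involve the step size. It replaces the sign splitting, the subgradient monotonicity argument and the comparison of individual gradient terms in the earlier proof.

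## 1. Introduction

In adversarial training (AT), a learner lowers a loss while an adversary perturbs the training examples to raise it. For linear classifiers on robustly separable data, Li et al. [5] showed that gradient descent with small steps aligns with the robust max-margin direction. Theorem 3.2 of [1] establishes this for the logistic loss with every constant step size, at rate $\mathcal O(1/\ln t)$, under a non-degeneracy assumption. Its proof adapts the analysis of standard training by Wu et al. [10].

The difficult part is to bound the component of the iterate orthogonal to the max-margin direction. With a large step size the loss need not decrease, so the descent lemma cannot control the second-order term in the change of this component. The proof in [1] instead splits the gradient sum by sign and singles out two examples. One cancels the terms that push outward, and the other cancels the second-order term. This leads to the following question:

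*Can the orthogonal component be controlled without balancing individual terms of the gradient?*

### 1.1. Contributions

We show that it can.

**A Short Proof of the Implicit Bias Theorem.** We prove all of [1, Theorem 3.2], with the same assumptions and rates. Both parts follow from one lower bound on the total logistic weight. That bound gives the growth along the max-margin direction directly. Inserted into Jensen's inequality, it also bounds the orthogonal component. The proof uses no comparison sequence, no convergence of the loss and no summability of squared steps.

**Two By-products.** The same inequalities give directional convergence without non-degeneracy, at a slower rate that is already known [2]. A small variation covers nonzero initializations. Neither is needed for the main theorem, and both are in Appendix C.

## 2. Preliminaries

### 2.1. Adversarial Logistic Regression

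We absorb the labels by writing $\mathbf x_i\in\mathbb R^d$ for $y_i\mathbf x_i$, $i\in[N]$. Unmarked norms are Euclidean. For a radius $c\ge0$, let $\mathcal B_i=\{\mathbf x:\|\mathbf x-\mathbf x_i\|_\infty\le c\}$. Every point of these boxes has norm at most $M:=\max_i\|\mathbf x_i\|+c\sqrt d$. The objective is

$$
\mathcal L_{\rm Adv}(\mathbf w)=\sum_{i=1}^N\max_{\mathbf x\in\mathcal B_i}\ln\big(1+e^{-\langle\mathbf x,\mathbf w\rangle}\big)=\sum_{i=1}^N\ln\big(1+e^{-\langle\mathbf x_i,\mathbf w\rangle+c\|\mathbf w\|_1}\big).
$$

The set $\mathbf x_i-c\,\partial\|\mathbf w\|_1$ consists of the minimizers of $\langle\cdot,\mathbf w\rangle$ over $\mathcal B_i$. By the chain rule, a subgradient step of size $\eta$ therefore has the form

$$
\mathbf w_{t+1}=\mathbf w_t+\eta\sum_{i=1}^N\lambda_{i,t}\,\tilde{\mathbf x}_{i,t},
\tag{GD}
$$

where

$$
\tilde{\mathbf x}_{i,t}\in\operatorname*{argmin}_{\mathbf x\in\mathcal B_i}\langle\mathbf x,\mathbf w_t\rangle,
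\qquad
\lambda_{i,t}=\frac1{1+e^{\langle\tilde{\mathbf x}_{i,t},\mathbf w_t\rangle}} .
$$

Ties may be broken arbitrarily, so every choice of subgradient is covered.

**Definition 2.1** *The two margins of the data are*

$$
\gamma_\infty=\max_{\|\mathbf w\|_1=1}\min_{i}\langle\mathbf x_i,\mathbf w\rangle,
\qquad
\gamma=\max_{\|\mathbf w\|=1}\min_{i}\min_{\mathbf x\in\mathcal B_i}\langle\mathbf x,\mathbf w\rangle .
$$

*The robust max-margin direction $\mathbf u$ is the maximizer in the definition of $\gamma$.*

In [1], $\gamma$ and $\mathbf u$ are denoted by $\gamma_{2,\infty}(c)$ and $\mathbf u_{2,\infty}(c)$. We always take $c<\gamma_\infty$. A vector attaining $\gamma_\infty$ then has inner product at least $\gamma_\infty-c>0$ with every point of every box, so $\gamma>0$.

### 2.2. $\ell_\infty$-Robust Support Vector Machine

The vector $\hat{\mathbf w}=\mathbf u/\gamma$ is the unique solution of

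$$
\min_{\mathbf w}\tfrac12\|\mathbf w\|^2\quad\text{subject to}\quad\langle\mathbf x_i,\mathbf w\rangle-c\|\mathbf w\|_1\ge1\ \text{ for all } i .
\tag{Robust SVM}
$$

Given $\mathbf s\in\partial\|\hat{\mathbf w}\|_1$, put

$$
\mathbf z_i=\mathbf x_i-c\,\mathbf s\in\mathcal B_i,\qquad \mathcal S=\{i:\langle\mathbf z_i,\mathbf u\rangle=\gamma\}.
$$

The $\mathbf z_i$ with $i\in\mathcal S$ are the adversarial support vectors.

**Proposition 2.2** (KKT conditions [7, Section 28]) *For a suitable $\mathbf s$, there are $\alpha_i\ge0$ with $\hat{\mathbf w}=\sum_{i\in\mathcal S}\alpha_i\mathbf z_i$.*

The KKT conditions apply because $2\hat{\mathbf w}$ is strictly feasible. They supply one element of $\partial\|\hat{\mathbf w}\|_1$ for each active constraint, and $\mathbf s$ can be taken as the $\alpha$-weighted average of these elements.

## 3. Implicit Bias of Adversarial Logistic Regression

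We work under the hypotheses of [1].

**Assumption 3.1** *The data satisfy the following, with the same $\mathbf s$ in (2) and (3).*

*(1) $0\le c<\gamma_\infty$.*

*(2) The vectors $\mathbf z_i$, $i\in\mathcal S$, span $\mathbb R^d$.*

*(3) $\hat{\mathbf w}=\sum_{i\in\mathcal S}\alpha_i\mathbf z_i$ with every $\alpha_i>0$.*

Condition (1) is robust separability. Conditions (2) and (3) are used only in Lemma B.1, which provides a constant $\beta>0$ determined by the data and $c$. We decompose the iterates as

$$
\mathbf w_t=v_t\mathbf u+\mathbf r_t,\qquad v_t=\langle\mathbf w_t,\mathbf u\rangle,\qquad \mathbf r_t\perp\mathbf u,
$$

and set

$$
b=\min\{\beta,\ \gamma^2/M\},\qquad A=\ln(2N)+\tfrac12\eta NM^2 .
$$

As in [1, Appendix B], the initialization is $\mathbf w_0=\mathbf 0$.

**Theorem 3.2** ([1, Theorem 3.2]) *Under Assumption 3.1, for every $\eta>0$ and $t\ge0$, the iterates of* (GD) *satisfy:*

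*(1) $v_{t+1}-v_t\ge\frac{\eta\gamma}{2}e^{-\gamma v_t}$ and $v_t\ge\frac1\gamma\ln\big(1+\frac{\eta\gamma^2}{2}t\big)$.*

*(2) $\|\mathbf r_t\|\le C:=A/b+\eta NM$.*

*Consequently, for $t\ge1$,*

$$
\left\|\frac{\mathbf w_t}{\|\mathbf w_t\|}-\mathbf u\right\|\le\frac{\gamma C}{\ln(1+\eta\gamma^2t/2)} .
$$

The idea is to write the update as $h_t\bar{\mathbf x}_t$, where $0<h_t\le\eta N$ and $\bar{\mathbf x}_t$ is a weighted average of the adversarial examples. Jensen's inequality gives

$$
\langle\bar{\mathbf x}_t,\mathbf r_t\rangle\le\ln(2N)-b\|\mathbf r_t\| .
$$

Neither $\eta$ nor $v_t$ appears on the right. Far from the axis, the first-order decrease of $\|\mathbf r_t\|^2$ is therefore at least of order $h_t\|\mathbf r_t\|$, while the second-order term is at most $h_t^2M^2$. Since $h_t$ is bounded, the decrease dominates outside a fixed radius. Appendix B contains the complete proof.

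We keep three ingredients of [1, 10]: the orthogonal decomposition, the constant $\beta$, and the argument for growth along $\mathbf u$. What changes is the estimate for $\|\mathbf r_{t+1}\|^2-\|\mathbf r_t\|^2$. In [1] it takes three lemmas on monotonicity of the $\ell_1$ subdifferential (B.4, B.6, B.7) and three statements that balance the two distinguished examples against the rest (B.8–B.10). This balancing is delicate: display (27) there needs a lower bound on a weight for which Lemma B.8 gives the corresponding upper bound. Our display (6) makes these six statements unnecessary.

## 4. Conclusion

The implicit bias of adversarial logistic regression follows from two facts. Far from the max-margin axis, the average adversarial example points back toward it. The logistic weights are also bounded, so each step has bounded length. The step size enters the orthogonal bound only through that length, which explains why every constant step size is allowed.

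## Appendix A. Related Works

**Implicit Bias of Standard and Adversarial Training.** Soudry et al. [8] established the max-margin bias for small step sizes, and Li et al. [5] established its robust counterpart. The closest precursor of our key estimate is a lemma of Ji and Telgarsky [3] for unperturbed data. They use the constant $\beta$ to show that $\langle\mathbf r,\nabla\mathcal L(\mathbf w)\rangle\ge0$ when $\langle\mathbf w,\mathbf u\rangle\ge0$ and the orthogonal component $\mathbf r$ is large. They control the second-order terms through descent of the loss. Our estimate is a quantitative version of that sign condition, measured per unit of total weight, and this lets it absorb a large step.

**Large Step Sizes.** Wu et al. [10] proved the case $c=0$ of Theorem 3.2. To our knowledge, [1] contains the only earlier argument for $c>0$. Feng and Paudice [2] assume only robust separability. Using comparison points, cumulative loss estimates and summability of the squared steps, they prove $\|\mathbf r_t\|=\mathcal O(\ln\ln t)$ and a directional rate $\mathcal O(\ln\ln t/\ln t)$, which is tight in that generality. Their theorem does not give the uniform bound or the $\mathcal O(1/\ln t)$ rate of Theorem 3.2, and we do not reprove it.

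**Perceptron Arguments and Normalized Weights.** Comparing progress along $\mathbf u$ with growth of the norm goes back to Novikoff [6]. Wu et al. [11] apply this idea to the total logistic weight at large step sizes. Normalized gradient weights serve as dual variables in [4], where they are related to entropy and log-sum-exp. Wen et al. [9, Appendix D.2] also factor the update into a total weight and an average example, and use an entropy inequality to study transition times. These tools are not new. Our contribution is to use them to obtain the uniform orthogonal bound directly.

## Appendix B. Proof of Theorem 3.2

Define the total weight, the step length and the average adversarial example by

$$
G_t=\sum_{i}\lambda_{i,t},\qquad h_t=\eta G_t\in(0,\eta N],\qquad
\bar{\mathbf x}_t=\sum_i\frac{\lambda_{i,t}}{G_t}\,\tilde{\mathbf x}_{i,t}.
$$

Since $\bar{\mathbf x}_t$ is a convex combination of points in the boxes,

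$$
\mathbf w_{t+1}=\mathbf w_t+h_t\bar{\mathbf x}_t,\qquad
\langle\bar{\mathbf x}_t,\mathbf u\rangle\ge\gamma,\qquad
\|\bar{\mathbf x}_t\|\le M .
\tag{1}
$$

Summing from $\mathbf w_0=\mathbf 0$ gives

$$
v_t\ge\gamma\sum_{k<t}h_k\ge0,\qquad \|\mathbf r_t\|\le\|\mathbf w_t\|\le M\sum_{k<t}h_k .
\tag{2}
$$

### B.1. Two Useful Lemmas

The first lemma is standard [1, 3, 10], and we include its proof.

**Lemma B.1** *There is $\beta>0$ such that $\min_{i\in\mathcal S}\langle\mathbf z_i,\mathbf r\rangle\le-\beta\|\mathbf r\|$ for all $\mathbf r\perp\mathbf u$.*

**Proof** The case $\mathbf r=\mathbf 0$ is trivial, so by scaling we may take $\|\mathbf r\|=1$. The numbers $\langle\mathbf z_i,\mathbf r\rangle$, $i\in\mathcal S$, are not all zero, by Assumption 3.1(2). Their sum with the positive weights $\alpha_i$ is $\langle\hat{\mathbf w},\mathbf r\rangle=0$, so their minimum is negative. This minimum is continuous in $\mathbf r$, and the unit sphere of $\mathbf u^\perp$ is compact. ∎

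**Lemma B.2** *For every $t\ge0$,*

$$
G_t\ge\tfrac12\,e^{-\gamma v_t+b\|\mathbf r_t\|}.
\tag{3}
$$

**Proof** Take the index $i\in\mathcal S$ given by Lemma B.1 for $\mathbf r_t$. The point $\mathbf z_i\in\mathcal B_i$ is available to the adversary, so

$$
\langle\tilde{\mathbf x}_{i,t},\mathbf w_t\rangle\le\langle\mathbf z_i,\mathbf w_t\rangle\le\gamma v_t-\beta\|\mathbf r_t\| .
\tag{4}
$$

The right side is at most $a:=\gamma v_t-b\|\mathbf r_t\|$. By (2) and $b\le\gamma^2/M$, we have $a\ge0$. Hence $G_t\ge\lambda_{i,t}\ge1/(1+e^a)\ge\frac12e^{-a}$. ∎

### B.2. Proof of (1) in Theorem 3.2

Displays (1) and (3) give $v_{t+1}-v_t\ge\eta\gamma G_t\ge\frac{\eta\gamma}2e^{-\gamma v_t}$. Therefore

$$
e^{\gamma v_{t+1}}\ge e^{\gamma v_t}\big(1+\gamma(v_{t+1}-v_t)\big)\ge e^{\gamma v_t}+\tfrac12\eta\gamma^2 .
$$

Summing yields $e^{\gamma v_t}\ge1+\eta\gamma^2t/2$. ∎

### B.3. Proof of (2) in Theorem 3.2

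Since $\lambda_{i,t}\le e^{-\langle\tilde{\mathbf x}_{i,t},\mathbf w_t\rangle}$ and $v_t\ge0$, every example satisfies

$$
\lambda_{i,t}\,e^{\langle\tilde{\mathbf x}_{i,t},\mathbf r_t\rangle}\le e^{-v_t\langle\tilde{\mathbf x}_{i,t},\mathbf u\rangle}\le e^{-\gamma v_t}.
\tag{5}
$$

Jensen's inequality, followed by (5) and (3), gives

$$
e^{\langle\bar{\mathbf x}_t,\mathbf r_t\rangle}
\le\sum_i\frac{\lambda_{i,t}}{G_t}\,e^{\langle\tilde{\mathbf x}_{i,t},\mathbf r_t\rangle}
\le\frac{Ne^{-\gamma v_t}}{G_t}
\le2N e^{-b\|\mathbf r_t\|}.
\tag{6}
$$

The vector $\mathbf r_{t+1}$ is the orthogonal projection of $\mathbf r_t+h_t\bar{\mathbf x}_t$ onto $\mathbf u^\perp$. Taking logarithms in (6) and using $h_t\le\eta N$, we obtain

$$
\|\mathbf r_{t+1}\|^2-\|\mathbf r_t\|^2
\le2h_t\langle\bar{\mathbf x}_t,\mathbf r_t\rangle+h_t^2M^2
\le2h_t\big(A-b\|\mathbf r_t\|\big).
\tag{7}
$$

If $\|\mathbf r_t\|\ge A/b$, then $\|\mathbf r_{t+1}\|\le\|\mathbf r_t\|$. Otherwise $\|\mathbf r_{t+1}\|\le\|\mathbf r_t\|+h_tM\le C$. Induction from $\mathbf r_0=\mathbf 0$ proves part (2).

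Finally, for $t\ge1$ we have $v_t>0$, so the angle $\theta_t$ between $\mathbf w_t$ and $\mathbf u$ lies in $[0,\pi/2)$. Thus

$$
\left\|\frac{\mathbf w_t}{\|\mathbf w_t\|}-\mathbf u\right\|=2\sin\frac{\theta_t}2\le\tan\theta_t=\frac{\|\mathbf r_t\|}{v_t}.
\tag{8}
$$

Parts (1) and (2) now give the stated rate. This completes the proof of Theorem 3.2. ∎

## Appendix C. Two By-products

### C.1. Degenerate Data

Suppose that only Assumption 3.1(1) holds. For $\mathbf r\perp\mathbf u$, Proposition 2.2 gives $\sum_{i\in\mathcal S}\alpha_i\langle\mathbf z_i,\mathbf r\rangle=0$, where the $\alpha_i$ are nonnegative and not all zero. The inequality of Lemma B.1 therefore holds with $\beta=0$.

Displays (1)–(8) and part (1) of the theorem remain valid with $\beta=b=0$. Summing (7) and using (2) gives $\|\mathbf r_t\|^2\le2Av_t/\gamma$. By (8), for $t\ge1$,

$$
\left\|\frac{\mathbf w_t}{\|\mathbf w_t\|}-\mathbf u\right\|\le\sqrt{\frac{2\ln(2N)+\eta NM^2}{\ln(1+\eta\gamma^2t/2)}} .
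$$

This is an explicit form of the preliminary $\mathcal O(1/\sqrt{\ln t})$ rate in [2].

### C.2. Other Initializations and the Value of the Constant

The statement in [1] leaves $C$ unspecified. Its appendix arrives at the value $\max\{4N,\eta N^2M^2\}/\beta+\eta NM$, which also depends on the data. Our $C$ has a better explicit dependence on $N$, but has $b$ in place of $\beta$.

The following variation is closer to the argument of [1, 10] and recovers that value. It also allows any $\mathbf w_0$ with $v_0\ge0$, a condition that part (1) itself requires at $t=0$.

By (1), $v_t\ge0$ for all $t$, so (4) and (5) still hold. Let $j$ maximize $\lambda_{i,t}$, or equivalently minimize $\langle\tilde{\mathbf x}_{i,t},\mathbf w_t\rangle$. From (4) and $\langle\tilde{\mathbf x}_{j,t},\mathbf u\rangle\ge\gamma$,

$$
\lambda_{j,t}\ge\tfrac12e^{-\gamma v_t},\qquad\langle\tilde{\mathbf x}_{j,t},\mathbf r_t\rangle\le-\beta\|\mathbf r_t\| .
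$$

The first inequality yields part (1) as in Section B.2. Together with (5) and the bound $x\le e^x/2$, it also gives $\lambda_{i,t}\langle\tilde{\mathbf x}_{i,t},\mathbf r_t\rangle\le\lambda_{j,t}$ for every $i$. Since $h_t^2\le\eta^2N^2\lambda_{j,t}$, the first inequality in (7) gives

$$
\|\mathbf r_{t+1}\|^2-\|\mathbf r_t\|^2\le2\eta\lambda_{j,t}\big(N+\tfrac12\eta N^2M^2-\beta\|\mathbf r_t\|\big).
$$

The induction of Section B.3 then shows

$$
\|\mathbf r_t\|\le\max\Big\{\|\mathbf r_0\|,\ \frac{N+\eta N^2M^2/2}{\beta}+\eta NM\Big\}.
$$

For $\mathbf w_0=\mathbf 0$, this is smaller than the value in [1].
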